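# LOCAL MINIMIZATION IS NP-HARD AND PREDICTING ALTERNATING MINIMIZATION IS PSPACE-HARD IN ROBUST PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case complexity of local optimization in rank-constrained robust principal component analysis (RPCA). For the least squares model with an $\ell_1$ penalty, and for every fixed rank, it is NP-hard to come within entrywise distance $1/5$ of any local minimizer, even when the penalty is $1$ and the data lie in $[-1,3/2]$. It is also NP-hard to match the objective value of the worst local minimizer. For the pure $\ell_1$ model of rank one, it is NP-hard to approximate any local minimizer with any fixed relative error below one. Predicting an accumulation point of exact alternating minimization, started at zero with a fixed penalty, is PSPACE-hard at constant entrywise accuracy. The results for the penalized model come from a data matrix on which the method simulates a prescribed box-constrained quadratic program and has no other fixed points.

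**Key words.** robust principal component analysis, alternating minimization, local minimizer, NP-hardness, PSPACE-hardness.

**MSC Classifications:** 65K05, 68Q17, 90C26, 90C60

## 1. Introduction

RPCA splits a data matrix $D\in\mathbb R^{m\times n}$ into a low-rank part, such as the background of a video, and a sparse part, such as its moving objects. Convex programming recovers both parts under incoherence and sparsity assumptions [4, 5]. For large matrices it is cheaper to constrain the rank directly. Two standard models are

$$\min_{S,Z}\ f(S,Z):=\tfrac12\|D-Z-S\|_{\rm F}^2+\mu\|S\|_1\quad\text{s.t.}\quad \operatorname{rank}(Z)\le p\tag{1.1}$$

and its noiseless counterpart, which underlies the solver LMaFit [20],

$$\min_Z\ \|D-Z\|_1\quad\text{s.t.}\quad\operatorname{rank}(Z)\le p.\tag{1.2}$$

Here $\|\cdot\|_1$ is the entrywise norm. Substituting $Z=XY^\top$, with factors of $p$ columns, gives the *factorized form* of each model.

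Gillis and Vavasis [10] proved that global minimization of (1.2) is NP-hard already for $p=1$. On general data, the natural goal is therefore a local minimizer. Shen, Xu and Liu [21] pursued this goal by minimizing (1.1) exactly over $S$ and $Z$ in turn. Their method performs well in experiments, and [21, Theorem 3.5] asserts that its accumulation points are local minimizers for every $D$.

Other positive results need hypotheses. Thresholding methods recover incoherent matrices from sufficiently sparse errors [17, 24]. The landscapes of several RPCA models have been analyzed for structured data [6, 9, 11, 12]. For an $\ell_0$ variant of the method of [21], Lyu et al. [14] obtain local optimality under nondegeneracy and second-order conditions. These results leave open whether some efficient method finds a local minimizer for all data.

We show that none does unless P = NP. There are three main results.

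1. For (1.1) with any fixed $p$, with $\mu=1$ and with data in $[-1,3/2]$, it is NP-hard to find a point within entrywise distance $1/5$ of some local minimizer. It is also NP-hard to reach the objective value of the worst local minimizer within $1/n$ (Theorem 3.3).
2. In the same setting, it is PSPACE-hard to compute, to entrywise accuracy $1/5$, an accumulation point of the method of [21], run in exact arithmetic with fixed $\mu$ (Theorem 3.5).
3. For (1.2) with $p=1$, it is NP-hard to approximate some local minimizer with any fixed relative Frobenius error below one (Theorem 4.1). This is sharp, since the zero matrix has relative error one. It strengthens the hardness result of [10] from global minimizers to arbitrary local ones.

We also show that the assertion of [21, Theorem 3.5] fails on an open set of $2\times2$ matrices (Proposition 3.1).

The closest earlier results concern quadratic programs. Murty and Kabadi [16] proved that testing local optimality is hard. Ahmadi and Zhang [1] proved that finding a local minimizer over a polytope is NP-hard. We use their idea of a homogeneous Motzkin–Straus form [15] with a half-integer threshold, in a version that tolerates perturbations. The difficulty in RPCA is that we may choose only the data. There are no weights or side constraints, and every local minimizer must be controlled, including those far from the intended encoding.

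PSPACE-hardness of predicting an algorithm is known for the simplex method [8] and for $k$-means [19]. Our simulation follows the spirit of the universality results for symmetric Hopfield networks [18, 22]. It uses geometrically decreasing weights and truncated linear gates, as in [7, 13]. To our knowledge, neither type of hardness has previously been published for (1.1) or (1.2).

Section 2 constructs the data matrix, and Section 3 derives the consequences for (1.1). Section 4 treats (1.2) by a separate construction. Section 5 discusses the scope of the results.

## 2. New construction

Throughout, $\mu=1$. An unsubscripted $\|\cdot\|$ is the maximum norm of a vector or the largest absolute row sum of a matrix. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\mathbf 1$ for an all-ones vector, and $E=\mathbf 1\mathbf 1^\top$.

Let $\psi$ clip each entry to $[-1,1]$, and let $h$ be the Huber function, defined by $h(0)=0$ and $h'=\psi$. Then $\min_S f(S,Z)=\sum_{i,j}h(D_{ij}-Z_{ij})$. This function is coercive, so (1.1) has a global minimizer. The method of [21] reads as follows.

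> **Algorithm 1.** Set $Z^0=0$. For $k=1,2,\dots$:
>
> 1. Set $M^k=Z^{k-1}+\psi(D-Z^{k-1})$ and $S^k=D-M^k$.
> 2. Let $Z^k$ be a best Frobenius approximation of $M^k$ of rank at most $p$.

We call $Z$ a *fixed point* if it is a best rank-$p$ approximation of $Z+\psi(D-Z)$. The next lemma is essentially the classical absence of spurious local minimizers in PCA [2].

**LEMMA 2.1.** *At every local minimizer of (1.1), or of its factorized form, $Z$ is a fixed point.*

*Proof.* Any factorization of a local minimizer is a local minimizer of the factorized form, so we consider that form. By convexity $S$ is optimal for $Z$. Put $C=D-S-Z$. Stationarity gives $CY=0$ and $X^\top C=0$, so it suffices to prove $\|C\|_2\le\sigma_p(Z)$. Suppose otherwise, and let $(u,v)$ be a leading singular pair of $C$.

If $Z=U\Sigma V^\top$ has rank $p$, a change of basis gives $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$. Adding $tu$ and $tv$ to their last columns changes $f$ by $t^2(\sigma_p(Z)-\|C\|_2)+O(t^3)<0$.

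If the rank is smaller, we may assume by symmetry that $Xw=0$ for a unit vector $w$. Adding $tvw^\top$ to $Y$ and $suw^\top$ to $X$ changes $f$ by $-st\|C\|_2+O(s^2)$. This is negative for $0<s\ll t$. □

The construction takes positive integers $d,p,R$ and rational data

$$Q=Q^\top\in\mathbb R^{d\times d},\quad c\in\mathbb R^d,\quad\delta\in(0,1]^d,\quad\varepsilon\in(0,1),\qquad\|Q\|\le1,\quad\|c\|\le1.$$

Let $\Pi$ be the projection onto the box $\prod_j[0,\delta_j]$, and put $\varphi(y)=(y+\Pi y)/2$. Set

$$r=10^3d^2R,\quad m=rd+p+2,\quad\gamma=\frac1{100m^3},\quad\eta=\frac{\gamma^2}2,\quad N=\frac r{8\eta}.$$

Then $N$ is an integer, $\sqrt N\ge1500m^3$, and $\eta\le\min\{10^{-4},1/R\}$. Define

$$W=I-\eta Q,\qquad g=-\frac\gamma4W^{-1}c,\qquad\Theta=\frac14I-\frac1{16}QW^{-1}-\frac2rE.$$

The spectrum of $\Theta$ lies in $[1/16,3/8]$. Approximating $\Theta^{1/2}$ on a grid of spacing $1/\lceil10^3d^2/\varepsilon\rceil$ gives a rational matrix $B$ with $\|B^\top B-\Theta\|\le\varepsilon/100$ and $|B_{ij}|\le2/3$. With $r$ copies of $B$ and $p-1$ trailing blocks, let

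$$a=\begin{pmatrix}1/2\\1/2\\\gamma\\0\\\vdots\\0\end{pmatrix},\quad G=\begin{pmatrix}-\mathbf 1^\top\\(\mathbf 1+\delta/2)^\top\\g^\top\\B\\\vdots\\B\end{pmatrix},\quad D=\operatorname{diag}\Big([\,a\mathbf 1_N^\top,\ G\,],\ \tfrac12\mathbf 1_N^\top,\dots,\tfrac12\mathbf 1_N^\top\Big).\tag{2.1}$$

The matrix $D$ has $m$ rows, $n=pN+d$ columns, and entries in $[-1,3/2]$. It is computable in time polynomial in $d,p,R$ and the bit length of the data. We call the $d$ columns containing $G$ *active*, and the others *anchors*.

A matrix of the form

$$Z=\operatorname{diag}\Big(x\,(\mathbf 1_N^\top,\ y^\top),\ \tfrac12\mathbf 1_N^\top,\dots,\tfrac12\mathbf 1_N^\top\Big)\tag{2.2}$$

is *regular with state $y$* if $\|y\|\le2$ and $\|x-a\|\le5d\|y\|/N$. Let $Z^\circ$ be the regular matrix with state $0$, and put $f^\circ=\min_Sf(S,Z^\circ)$.

**THEOREM 2.2.** *Let $D$ be given by (2.1).*

(i) *Let $Z$ be regular with state $y$, and put $\rho=\|y\|+\|c\|$. The next iterate $(S^+,Z^+)$ is unique, and $Z^+$ is regular with state*

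$$y^+=\varphi(y)-\eta\big(Q\varphi(y)+c+e\big),\qquad\|e\|\le\varepsilon\rho+\rho^2/R.\tag{2.3}$$

*The zero matrix has the same successor as $Z^\circ$.*

(ii) *If in addition $c=0$, then*

$$\Big|f(S^+,Z^+)-f^\circ-\tfrac18\big(\|y\|_2^2+\|\Pi y\|_2^2\big)+\tfrac14\varphi(y)^\top y^+\Big|\le\eta\rho^2/R.\tag{2.4}$$

(iii) *Every fixed point is regular.*

*Proof. Step 1: the sparse update.* Assume for now only that $Z$ has the form (2.2), with $\|y\|\le2$ and $\|x-a\|\le1/100$. Clipping can occur only in the first two rows of the active columns. Hence $M=Z+\psi(D-Z)$ is obtained from $D$ by replacing $G$ with $G'=G_0+\Delta$. Here $G_0$ has rows $-\mathbf 1^\top,\mathbf 1^\top,0,B,\dots,B$, and the only nonzero rows of $\Delta$ are

$$\Delta_1=x_1\max(y,0),\qquad\Delta_2=\min(\delta/2,\,x_2y),\qquad\Delta_3=g.$$

The entries of $\Delta$ and $G'$ are bounded in modulus by $\rho$ and $3/2$, respectively. Since $G_0^\top a=0$, the vector $u:=G'^\top a$ equals $(\Delta_1+\Delta_2)/2+\gamma g$, and $\|u\|\le2\rho/3$. For $y=0$ we get $M=\psi(D)$, which proves the last claim of (i).

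*Step 2: the low-rank update.* Consider any matrix $M$ obtained from $D$ by replacing $G$ with some $G'$ satisfying $\|G'\|_2\le7m^2$. Each of its $p$ blocks has a singular value of at least $\sqrt N/2$, and all remaining singular values are at most $7m^2$. The best rank-$p$ approximation is therefore unique and has rank one in each block.

The leading right singular vector of the first block is constant on the anchor columns. This constant is nonzero, since otherwise the leading singular value $\sigma$ would be at most $7m^2$. Thus $Z^+$ has the form (2.2), and the singular vector equations are

$$\big(N+\|y^+\|_2^2\big)x^+=Na+G'y^+,\qquad\sigma^2=N\|a\|_2^2+u^\top y^+,\qquad\sigma^2y^+=Nu+G'^\top G'y^+.\tag{2.5}$$

In the situation of Step 1 we have $\sigma^2\ge N/2$ and $\|G'^\top G'\|\le N/6$. The third and first equations then give

$$\|y^+\|\le3\|u\|\le2\rho\le6,\qquad\|x^+-a\|\le5d\|y^+\|/N.\tag{2.6}$$

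*Step 3: the recursion.* Now let $Z$ be regular. Since $\|a\|_2^2=\frac12+2\eta$ and $r/N=8\eta$, the definition of $\Theta$ gives

$$\|a\|_2^2I-G_0^\top G_0/N=\tfrac12W^{-1}-8\eta(B^\top B-\Theta).$$

Substitution in (2.5) yields

$$\tfrac12W^{-1}y^+=u+8\eta(B^\top B-\Theta)y^++\frac1N\big(G'^\top G'-G_0^\top G_0-(u^\top y^+)I\big)y^+.$$

The middle term has norm at most $0.16\eta\varepsilon\rho$. Because $\Delta$ has three nonzero rows, $\|G'^\top G'-G_0^\top G_0\|\le9d\rho$. Also $|u^\top y^+|\le4d\rho$, so the last term has norm at most $26d\rho^2/N$.

Replacing $x_1$ and $x_2$ by $1/2$ changes each of $\Delta_1,\Delta_2,u$ by at most $5d\rho^2/N$. It turns $u$ into $\frac12\varphi(y)+\gamma g$, because $\max(y,0)+\min(\delta,y)=y+\Pi y$. Multiplying by $2W$, whose norm is at most $2.02$, we obtain

$$\|y^+-W\varphi(y)+\eta c\|\le63d\rho^2/N+\eta\varepsilon\rho\le\eta(\rho^2/R+\varepsilon\rho).$$

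This is (2.3). Since $\|\varphi(y)\|\le3/2$, it implies $\|y^+\|\le2$. By (2.6), $Z^+$ is regular.

*Step 4: the objective.* Let $c=0$. The nonzero rows of $S^+$, restricted to the active columns, are $-\Delta_1\le0$ and $\delta/2-\Delta_2\ge0$. We have

$$f(S^+,Z^+)=\tfrac12\big(N\|a\|_2^2+\|G'\|_{\rm F}^2-\sigma^2\big)+\|S^+\|_1.$$

The terms linear in $\Delta$ cancel, and (2.5) gives

$$f(S^+,Z^+)-f^\circ=\tfrac12\big(\|\Delta_1\|_2^2+\|\Delta_2\|_2^2-u^\top y^+\big).$$

Replacing $x_1$ and $x_2$ by $1/2$ changes the right side by at most $26d^2\rho^2/N\le\eta\rho^2/R$. Entrywise, $\max(y,0)^2+\min(\delta,y)^2=y^2+(\Pi y)^2$. This proves (2.4).

*Step 5: arbitrary fixed points.* Let $Z$ be a fixed point with column space $\mathcal U$. Put $C=\psi(D-Z)$ and $M=Z+C$. The columns of $C$ are orthogonal to $\mathcal U$. Hence each column $Z_j$ minimizes the convex function $z\mapsto\sum_ih(D_{ij}-z_i)$ over $\mathcal U$.

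An anchor column has Euclidean norm below one. Its orthogonal projection onto $\mathcal U$ therefore leaves a residual strictly inside the quadratic zone of $h$, and is the unique minimizer. Thus $M=D$ on all anchor columns.

For an active column we use $\sum_iZ_{ij}C_{ij}=0$. A term with $|Z_{ij}|\ge3$ equals $-|Z_{ij}|$, and every other term is at most $3$. Hence $\|Z_j\|_1\le6m$ and $\|M_j\|_2\le7m$, so the active columns of $M$ have Frobenius norm at most $7m^2$. The anchor columns span a space of dimension $p$, so optimality of $Z$ gives $\|C\|_{\rm F}\le7m^2$.

Each anchor column occurs $N$ times. It is therefore within Euclidean distance $\beta=7m^2/\sqrt N$ of $\mathcal U$, and $\beta\sqrt m\le1/100$. For each of the last $p-1$ rows $i$, this gives $|C_{ij}|\le2\beta\sqrt m<1$, and so $M_{ij}=D_{ij}$.

The first part of Step 2 now shows that $Z$ has the form (2.2), and we have $\|x-a\|_2\le\beta$. For the $j$th active column, let $c_1,c_2$ be the first two entries of $C$. Orthogonality to $x$ gives $|c_1+c_2|\le0.04$. If $y_j>2$, then $c_1=-1$ and $c_2\le0.52$. If $y_j<-2$, then $c_2=1$ and $c_1\ge-0.02$. Both cases are impossible, so $\|y\|\le2$. Step 1 therefore applies, and (2.6) with $Z^+=Z$ shows that $Z$ is regular. □

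## 3. Complexity

### 3.1. Limits that are not local minimizers

We first show that the converse of Lemma 2.1 fails, even at the limit of Algorithm 1.

**PROPOSITION 3.1.** *Let $p=1$, and let $D\in\mathbb R^{2\times2}$ satisfy $0<D_{11},D_{22}<1$ and $D_{12},D_{21}>6$. Then Algorithm 1 converges to a point that is not a local minimizer of (1.1).*

*Proof.* Consider the projected gradient method with unit step, started at zero, for the convex function

$$F(Z)=h(D_{11}-Z_{11})+h(D_{22}-Z_{22})-Z_{12}-Z_{21}$$

on the symmetric positive semidefinite cone. We have $h(s)\ge-s-\frac12$, with equality exactly when $s\le-1$. Hence the minimizers are the matrices $tE$ with $t\ge1+\max_iD_{ii}$. The gradient is $1$-Lipschitz, so the iterates converge to a minimizer, and their distance to $2E$ never increases [3, Chapter 10]. In particular $Z_{12}\le2+2\sqrt2<5$ throughout, so $Z-\nabla F(Z)=Z+\psi(D-Z)=:M$.

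We claim that $M$ always has positive entries, a negative determinant, and $M_{ii}\ge D_{ii}$. This holds at the first step. For such an $M$, the semidefinite projection $Z$ is also the best rank-one approximation. It has positive entries and $Z_{ii}\ge M_{ii}$. The next matrix $M$ has diagonal entries in $[D_{ii},Z_{ii}]$ and off-diagonal entries $Z_{12}+1$, which proves the claim.

The two algorithms therefore coincide, and $Z^k\to tE$ with $1<t<5$. Along the rank-one curve $t\begin{pmatrix}1&s\\1/s&1\end{pmatrix}$, the value $\min_Sf$ equals a constant minus $t(s+1/s)$ for $s$ near $1$. It has a strict maximum at $s=1$. □

The proof of [21, Theorem 3.5] treats terms quadratic in a perturbation of $Z$ as negligible compared with the linear term. At a stationary point, however, that linear term is itself of second order along the rank-$p$ matrices.

### 3.2. Finding a local minimizer

Given a graph on $d$ vertices with adjacency matrix $A$, and an integer $1\le\ell\le d$, it is NP-complete to decide whether the graph has a stable set of size $\ell$. Put

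$$\lambda=2\ell-1,\qquad P=\lambda(I+6dA)-2E.\tag{3.1}$$

Then $\|P\|\le16d^3$. The indicator vector $z$ of a stable set of size $\ell$ satisfies $z^\top Pz=-\ell$.

**LEMMA 3.2.** *Let $b>0$, and let $z\in[0,b]^d$ be nonzero and satisfy*

$$(Pz)_j\le\frac{\|z\|}{4d}\ \text{ if }z_j>0,\qquad(Pz)_j\ge-\frac{\|z\|}{4d}\ \text{ if }z_j<b.\tag{3.2}$$

*Then the graph has a stable set of size $\ell$, and some $j$ satisfies $z_j=b$ and $(Pz)_j\le-b/d$.*

*Proof.* Put $s=\sum_jz_j\ge\|z\|$. If $i$ and $j$ are adjacent and both lie in the support of $z$, then $6d\lambda z_i-2s\le(Pz)_j\le s$. Hence $\lambda z_i\le s/(2d)$.

Let $T$ consist of the support vertices that have no neighbor in the support. It is a stable set, and $\lambda\sum_{i\notin T}z_i\le s/2$. For $j\in T$ we have $(Pz)_j=\lambda z_j-2s$. Therefore

$$\big(\lambda-2|T|-\tfrac12\big)s\le\sum_{j\in T}(Pz)_j\le(\lambda-2|T|)s.$$

If $|T|<\ell$, the sum is at least $s/2$, contrary to (3.2). So $|T|\ge\ell$, and the sum is at most $-s$. Some $j$ then has $(Pz)_j\le-\|z\|/d$, and (3.2) forces $z_j=b=\|z\|$. □

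**THEOREM 3.3.** *Fix $p\ge1$ and $\mu=1$. Unless P = NP, no polynomial-time algorithm performs either of the following tasks for all rational $D\in[-1,3/2]^{m\times n}$:*

(i) *return a matrix within entrywise distance $1/5$ of the low-rank part of some local minimizer of (1.1);*

(ii) *return a feasible pair whose objective value exceeds the supremum of $f$ over the local minimizers by at most $1/n$.*

*This holds even if the entries of $D$ have a polynomially bounded common denominator. It also holds for the factorized form.*

*Proof.* Apply Theorem 2.2 with

$$Q=P/(16d^3),\qquad c=0,\qquad\delta=\mathbf 1,\qquad R=10^3d^4,\qquad\varepsilon=1/R.$$

The dimensions of $D$ and the common denominator of its entries are polynomial in $d$.

Let $Z$ be a fixed point. It is regular with some state $y$. Put $z=\Pi y$ and $\nu=y-z$. Equation (2.3) becomes

$$\nu/2=-\eta\,(Qz+Q\nu/2+e),\qquad\|e\|\le3\|y\|/R.$$

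Since $\|z+\nu/2\|\le\|y\|$, we get $\|\nu\|\le4\eta\|y\|$, and then $\|y\|\le2\|z\|$. Consequently

$$\big\|Pz+8d^3\nu/\eta\big\|\le160d^3\|z\|/R\le\|z\|/(4d).$$

Moreover, $\nu_j\ge0$ if $z_j>0$, and $\nu_j\le0$ if $z_j<1$. So (3.2) holds with $b=1$.

If $z=0$, then $Z=Z^\circ$. Otherwise Lemma 3.2 gives a stable set of size $\ell$ and an index $j$ with $z_j=1$ and $\nu_j\ge\eta/(11d^4)$. In that case (2.4), with $y^+=y$, yields

$$Z_{1,N+j}\ge0.49,\qquad\min_Sf(S,Z)-f^\circ\le-\frac{z^\top\nu}8+\frac{4\eta}R\le-\frac\eta{200d^4}\le-\frac2n.\tag{3.3}$$

Suppose there is no stable set of size $\ell$. Then $Z^\circ$ is the only fixed point. By Lemma 2.1 it gives the only local minimizer, and $f^\circ$ is the global minimum. The active columns of $Z^\circ$ vanish.

Suppose instead that such a set exists. Let $y$ be $t$ times its indicator vector, and take one step from the regular matrix with $x=a$ and state $y$. For small $t>0$, (2.3) and (2.4) give

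$$f(S^+,Z^+)-f^\circ\le\eta t^2\Big(-\frac1{64d^3}+\frac{3d}{4R}+\frac1R\Big)<0.$$

As $t\to0$, this pair tends to $Z^\circ$ and its optimal sparse part. So $Z^\circ$ does not give a local minimizer. The same is true in the factorized form: $Z^\circ$ has rank exactly $p$, so nearby rank-$p$ matrices have nearby factors. Hence every local minimizer satisfies (3.3) for some $j$.

An algorithm for (i) distinguishes the two cases by comparing the active entries of the first row with $1/4$. An algorithm for (ii) does so by comparing its objective value with $f^\circ$. □

### 3.3. Predicting the algorithm

Deciding the truth of a quantified Boolean formula is PSPACE-complete [23]. We first evaluate such a formula by a triangular recursion, and then realize that recursion with a symmetric matrix $Q$. Let $\Pi_1$ be the projection onto $[0,1]$, and put $\varphi_1(v)=(v+\Pi_1v)/2$.

**LEMMA 3.4.** *From a quantified Boolean formula $\Phi$ one can compute a polynomially bounded integer $d$ with the following property. Put $\Lambda=100d^2$. For every rational $0<\eta\le1/(10^3\Lambda)$, one can compute in polynomial time a rational $\tau\in(0,10^{-3})$ and affine functions*

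$$F_j(v)=b_j+\sum_{i\le j}T_{ji}v_i,\qquad1\le j<d,$$

*with $|T_{jj}|\le1/2$ and with absolute coefficients summing to at most $\Lambda/2$ in total, such that every sequence*

$$v^0=0,\qquad v_j^{k+1}=\varphi_1\big(v_j^k+\eta(F_j(v^k)+\xi_j^k)\big),\qquad|\xi_j^k|\le\tau/2,\tag{3.4}$$

*satisfies the following.*

(a) *If $\Phi$ is false, then $v_1^k+v_{d-1}^k\le1.51$ for all $k$.*

(b) *If $\Phi$ is true, then $v_1^k+v_{d-1}^k\ge2$ for all large $k$.*

*Proof. Step 1: a program.* After adding dummy variables, the truth value of $\Phi$ is $V_q$, where $V_0$ is a Boolean formula in $q$ variables and

$$V_i(w)=\neg V_{i-1}(w0)\vee\neg V_{i-1}(w1),\qquad w\in\{0,1\}^{q-i}.$$

We use one-bit registers $0,\dots,q$. The instruction clear$(i)$ sets register $i$ to $0$. The instruction test$(i)$ sets it to $1$ if register $i-1$ holds $0$, and otherwise leaves it unchanged. By convention, register $-1$ always holds $0$.

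Let Eval$(0,w)$ be test$(0)$ if $V_0(w)=1$, and clear$(0)$ otherwise. For $i\ge1$, let Eval$(i,w)$ be the sequence

$$\text{clear}(i),\quad\text{Eval}(i-1,w0),\quad\text{test}(i),\quad\text{Eval}(i-1,w1),\quad\text{test}(i).$$

By induction, it leaves $V_i(w)$ in register $i$ whatever the initial contents. The program for $V_q$ has $2^{q+2}-3$ instructions. Append idle instructions to reach length $2^L$, where $L=q+4$. A polynomial-size Boolean circuit computes each instruction from its index by descending the recursion.

*Step 2: control functions.* Divide $[0,1]$ into $2^L$ equal cells, one for each instruction. Let $\mathcal T(t)=\Pi_1(2t)-\Pi_1(2t-1)$. Its $(L+1)$-fold iterate equals $2^{L+1}\operatorname{dist}(t,2^{-L}\mathbb Z)$ on $[0,1]$ and vanishes elsewhere. Hence

$$\omega(t)=\Pi_1\big(4\mathcal T^{L+1}(t)-2\big)$$

equals $1$ on the middle quarter of each cell. It vanishes within $2^{-L-2}$ of the cell boundaries and outside $[0,1]$.

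Where $\omega(t)>0$, the binary digits $\beta_1,\dots,\beta_L$ of the cell index are given exactly by

$$t_0=t,\qquad\beta_l=\Pi_1\big(2^{L+2}(t_{l-1}-\tfrac12)\big),\qquad t_l=\Pi_1(2t_{l-1}-\beta_l).$$

The large factor is implemented by repeated use of $\Pi_1(2\,\cdot)$. Negation and conjunction are $\Pi_1(1-\beta)$ and $\Pi_1(\beta+\beta'-1)$. Finally, each output $\beta$ of the Boolean circuit is masked by $\Pi_1(\omega+\beta-1)$.

We obtain polynomially many gates $\pi=\pi(t)$, satisfying

$$\pi=\Pi_1(u),\qquad u=U\pi+\alpha t+\alpha',$$

where $U$ is strictly lower triangular and all coefficients have modulus at most $4$. For each register $i$, a linear combination $s_i(t)$ of two gates equals $-\omega(t)$ in cells containing clear$(i)$, equals $0.3\,\omega(t)$ in cells containing test$(i)$, and is zero elsewhere.

*Step 3: the recursion.* The variables are, in order, a clock $t=v_1$, one variable for each gate, and one for each register. This defines $d$, and $v_{d-1}$ is register $q$. Put $\chi=\eta/(2+\eta)$. Writing $v_G$ for the gate variables, define

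$$\hat\pi=\big((1-\chi)I+\chi U\big)^{-1}\big(v_G-\chi(\alpha t+\alpha')\big),\qquad\hat u=U\hat\pi+\alpha t+\alpha'.$$

Let $\hat s_i$ be $s_i$ with $\hat\pi$ in place of $\pi$. We take

$$F_j=\begin{cases}\tau&\text{for the clock},\\\tfrac12(\hat u_j-v_j)&\text{for a gate},\\\tfrac12(v_j-\tfrac12)+\hat s_i-\tfrac1{10}v'&\text{for register }i,\end{cases}$$

where $v'$ is the variable of register $i-1$, and $v'=0$ if $i=0$. The inverse above is lower triangular and has norm at most $2$, so the coefficient bounds hold. Since $\varphi_1$ halves the distance to $[0,1]$ and $\eta\Lambda\le10^{-3}$, all variables stay in $[-0.01,1.01]$.

The clock increases by at least $\eta\tau/4$ per step until it reaches $1$, and it then stays in $[1,1+2\eta\tau]$. It never moves by more than $2\eta\tau$ in one step.

For fixed $t$, direct substitution shows that $\bar v(t)=(1-\chi)\pi(t)+\chi u(t)$ is an equilibrium of the gate recursion without errors, and that $\hat\pi=\pi$ there. The map $\bar v$ has a Lipschitz constant $\Lambda_1\le2^{\operatorname{poly}(d)}$. Let $\mathcal E_k$ be the maximum of $(4\Lambda)^{-j}|v_j^k-\bar v_j(t^k)|$ over the gates. Since $\varphi_1$ is $1$-Lipschitz and the system is triangular,

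$$\mathcal E_{k+1}\le(1-\eta/4)\mathcal E_k+\eta\tau(1+2\Lambda_1),\qquad\mathcal E_0\le2.$$

We can therefore choose $k_0=O(d\log\Lambda/\eta)$ and $\tau=2^{-\operatorname{poly}(d)}$ with three properties:

- $|\hat s_i-s_i(t^k)|\le0.01$ for all $i$ and all $k\ge k_0$;
- $t^{k_0}\le2^{-L-2}$, so no instruction has begun by step $k_0$;
- the clock spends at least $100/\eta$ steps in the middle quarter of every cell.

*Step 4: the registers.* Call a register *low* if its variable is at most $0$, and *high* if it is at least $1$. For $k\ge k_0$, its drive $F_j+\xi_j$ is within $0.011$ of $\frac12(v_j-\frac12)+s_i(t)-v'/10$. This gives the following rules.

- A low register stays low if $s_i\le0$, or if its predecessor is high.
- A high register stays high if $s_i\ge0$.
- If $s_i=-1$, the drive is at most $-1/40$, so the register becomes low within $100/\eta$ steps.
- If $s_i=0.3$ and the predecessor is low, the drive is at least $1/40$, so the register becomes high within $100/\eta$ steps.

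The last two rules hold from any starting value, and the program writes each register before reading it. Hence the registers execute the program, with low and high representing $0$ and $1$. Once $t\ge1/2$, register $q$ holds $V_q$ permanently. Before that time, $t+v_{d-1}\le1.51$. This proves (a) and (b). □

**THEOREM 3.5.** *Fix $p\ge1$ and $\mu=1$. Given a rational $D\in[-1,3/2]^{m\times n}$ and an index $j$, it is PSPACE-hard to distinguish between these behaviors of Algorithm 1 in exact arithmetic:*

(a) *$Z^k_{1j}\le0$ for all $k$;*

(b) *$Z^k_{1j}\ge0.49$ for all large $k$.*

*This holds even when every subproblem encountered has a unique solution. In particular, it is PSPACE-hard to compute a matrix within entrywise distance $1/5$ of an accumulation point of $\{Z^k\}$.*

*Proof.* Take $d$ and $\Lambda$ from Lemma 3.4, and put $R=10^3\Lambda$. This determines $\eta$ in Section 2, and then $\tau$ and $F_1,\dots,F_{d-1}$. Add an output variable with

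$$F_d(v)=\tfrac12v_d+v_1+v_{d-1}-\tfrac74.$$

Let $\kappa=\tau/(10^3\Lambda)$ and $\theta_j=\kappa^{d+j}$. Apply Theorem 2.2 with

$$Q_{ji}=Q_{ij}=-T_{ji}\frac{\theta_j}{\theta_i}\ \ (i\le j),\qquad c_j=-b_j\theta_j,\qquad\delta=(\theta_1,\dots,\theta_{d-1},1),\qquad\varepsilon=\kappa\theta_d.$$

These numbers have polynomial bit length, and $\|Q\|,\|c\|\le1$. Let $y^k$ be the states of the iterates, with $y^0=0$. Put $w^k=\varphi(y^k)$ and $v_j^k=w_j^k/\theta_j$. Then

$$w^{k+1}=\varphi\big(w^k-\eta(Qw^k+c+e^k)\big).$$

For $j<d$, this is the recursion in (3.4) with

$$\xi_j^k=\sum_{i>j}T_{ij}\frac{\theta_iw_i^k}{\theta_j^2}-\frac{e_j^k}{\theta_j}.\tag{3.5}$$

Put $\bar w_k=\max\{\theta_d,\max_{l\le k}|w_d^l|\}\le3/2$. We claim that for all $k$,

$$\operatorname{dist}\big(w_j^k,[0,\theta_j]\big)\le\frac{\theta_j}{200}+\bar w_k\ \ (j<d),\qquad\|e^k\|\le\frac{\theta_d+\bar w_k^2}{100}.\tag{3.6}$$

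The first bound holds for $k=0$. Assume it at step $k$. Then $|w_i^k|\le2\theta_i+\bar w_k$ for all $i$. Since $\|y^k\|\le2\|w^k\|$, we get $\rho\le(4+\Lambda)\theta_1+2\bar w_k$. The second bound follows from (2.3), using $\rho\le3$ and $\theta_1^2=\kappa^2\theta_d$. Hence

$$|(Qw^k+c+e^k)_j|\le2\Lambda\theta_j+2\bar w_k.$$

Because $\varphi$ halves the distance to the box, the first bound holds at step $k+1$.

Call step $k$ *quiet* if $\bar w_k\le100\theta_d$. At a quiet step, (3.5) and (3.6) give

$$\|e^k\|\le\theta_d/50,\qquad|\xi_j^k|\le102\Lambda\kappa^2+\kappa\le\tau/2.$$

Thus (3.4) holds along every initial run of quiet steps. Lemma 3.4(a) applies to such a finite run, because it can be continued with zero errors. During the run, $v_d$ is updated by adding $\eta$ times a number within $1/50$ of $F_d$, and then halving the result if it is negative. In particular $v_d\ge-0.01$.

If $\Phi$ is false, then $F_d\le-0.24$ whenever $v_d\le0$. By induction all steps are quiet and $w_d^k\le0$. Hence $Z^k_{1,N+d}\le0$ for all $k$.

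Suppose $\Phi$ is true. If all steps were quiet, Lemma 3.4(b) would eventually make $v_d$ increase by at least $\eta/5$ per step, which is impossible. So there is a first $k$ with $w_d^k>100\theta_d$, and there $\bar w_k=w_d^k$. Whenever $w_d^k\ge\max\{100\theta_d,\bar w_k/2\}$, (3.6) gives

$$-(Qw^k+c+e^k)_d\ge\tfrac12w_d^k-6\theta_d-2\kappa\bar w_k-\frac{\theta_d+\bar w_k^2}{100}\ge\tfrac14w_d^k.$$

Thus $w_d^{k+1}\ge\min\{1,(1+\eta/4)w_d^k\}$, and the condition persists at step $k+1$. For all large $k$ we get $w_d^k\ge1$, so $y_d^k\ge1$ and $Z^k_{1,N+d}\ge0.49$. □

## 4. The noiseless model

For (1.2), we show that no fixed improvement on the zero matrix is possible.

**THEOREM 4.1.** *Fix $\varepsilon\in(0,1)$ and $p=1$. Unless P = NP, no polynomial-time algorithm returns, for every nonnegative rational $D$, a matrix $Z$ with*

$$\|Z-Z^*\|_{\rm F}\le(1-\varepsilon)\|Z^*\|_{\rm F}$$

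*for some local minimizer $Z^*$ of (1.2). This holds even when $D$ takes only five values, with polynomially bounded numerators and denominators. It also holds for the factorized form.*

*Proof. Step 1: the data.* Let $P$ be as in (3.1). For distinct $u,v\in\{1,\dots,d\}$ put

$$c_{uv}=-2P_{uv},\qquad c_{0v}=c_{v0}=2\sum_{i=1}^dP_{iv}.$$

These are even integers, and $\sum_{u\ne v}|c_{uv}|\le\Gamma:=64d^3$ for $v\ge1$, where the sum includes $u=0$. Set

$$\theta=1+\frac1{16d^2},\qquad K=2000d^3,\qquad n=11dK,\qquad H=n^9,\qquad\Omega=n^{12}.$$

Partition the rows and the columns of an $n\times n$ matrix into group $0$, of size $10dK$, and groups $1,\dots,d$, of size $K$. Fill the diagonal blocks with ones. Each other block $(u,v)$ contains a low value and a high value, arranged as follows.

| Block | Low, high | Number of low entries minus number of high entries |
|---|---|---|
| $u,v\ge1$ | $1/\theta,\ \theta$ | $c_{uv}$ in every row and every column (a circulant) |
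| $u\ge1,\ v=0$ | $1,\ \theta$ | $c_{u0}$ in every row |
| $u=0,\ v\ge1$ | $1/\theta,\ 1$ | $c_{0v}$ in every column |

Repeat every row $\Omega$ times, and call the resulting rows the *main* rows of $D$. Append one row, indexed by $*$, that equals $H$ in $n/2-1$ columns of group $0$ and is zero elsewhere.

Let $(x,y)$ be a local minimizer of $\|D-xy^\top\|_1$, and put $Z=xy^\top$. This covers both forms of the model. The first-order condition gives a matrix $C$ with

$$|C_{ij}|\le1,\qquad C_{ij}=\operatorname{sign}(D_{ij}-Z_{ij})\ \text{ if }D_{ij}\ne Z_{ij},\qquad Cy=0,\qquad C^\top x=0.\tag{4.1}$$

*Step 2: signs.* If $y=0$, we may perturb $x$ to have a nonzero sum without changing the objective. A strictly positive column of $D$ then gives a descent direction. So $y\ne0$, and similarly $x\ne0$.

Let $X^\pm$ and $Y^\pm$ be the $\ell_1$ norms of the positive and negative parts of $x$ and $y$. Since $D\ge0$, we have $C_{ij}=1$ whenever $Z_{ij}<0$. By (4.1), a row with $x_i>0$ forces $Y^-\le Y^+$, and a row with $x_i<0$ forces the reverse inequality. The analogous statements hold for columns.

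If $x$ or $y$ has entries of both signs, it follows that $X^+=X^->0$ and $Y^+=Y^->0$. Equality forces $C_{ij}=1$ wherever $Z_{ij}\ne0$, so $Z\le D$ entrywise. Multiplying the negative entries of $x$ and $y$ by $1-s$ preserves this inequality and lowers the objective by $s^2X^-Y^-$, a contradiction. We may therefore assume $x\ge0$, and then $y\ge0$.

*Step 3: magnitudes.* Comparison with $x_*=0$ gives $x_*\|y\|_1\le2Hn$. By (4.1), every main row has an entry with $Z_{ij}\ge D_{ij}$, so $x_i\|y\|_1\ge1/2$. Hence

$$x_*\le4Hn\,x_i\le\Omega x_i\qquad\text{for every main row }i.\tag{4.2}$$

There are $\Omega n$ main rows, so no column of $C$ equals $1$ on all of them, or $-1$ on all of them. Thus every column of $Z$ has a main entry that is at least $1/\theta$ and one that is at most $\theta$. In particular $y>0$.

Suppose two main rows satisfy $x_i>\theta^2x_{i'}$. For each $j$, either $C_{ij}=-1$ or $C_{i'j}=1$, so $C_{ij}\le C_{i'j}$. Since $Cy=0$, these two rows of $C$ coincide and have entries $\pm1$. If the largest and smallest main $x_i$ had ratio above $\theta^4$, all main rows of $C$ would therefore equal one sign vector. We have just excluded this. It follows that all main entries of $Z$ lie in $[\theta^{-5},\theta^5]\subset[1/2,2]$.

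*Step 4: equality within groups.* Give main row $i$ the potential $x_i$ and column $j$ the potential $1/y_j$, so that $Z_{ij}$ is their ratio. Consider a group with $K'$ columns and $\Omega K'$ rows whose potentials are not all equal. Split it at an intermediate level. One side contains fractions $\alpha$ of the rows and $\beta$ of the columns with $0<\alpha+\beta\le1$. Move the logarithms of its potentials toward the other side at unit speed.

In the diagonal block, exactly

$$\Omega K'^2(\alpha+\beta-2\alpha\beta)\ge\Omega K'^2(\alpha+\beta)/2$$

entries move. Each moves toward its data value $1$ at speed at least $1/2$. Suppose the rest of the objective changes at rate at most $\Lambda$ per moved row and $\Omega\Lambda$ per moved column. Its total rate is then at most $\Omega K'\Lambda(\alpha+\beta)$, so the move is a descent if $K'>4\Lambda$.

For group $0$, Step 3 allows $\Lambda=2dK+2$, and $10dK>4\Lambda$. So its potentials coincide, and we scale them to $1$.

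Every other potential now lies in $[1,\theta]$. Otherwise its row or column of $C$ would be constantly $1$ or constantly $-1$ on group $0$. This contradicts (4.1), because $10dK>2dK+1$.

While all potentials lie in $[1,\theta]$, each entry of $Z$ in an off-diagonal block lies between the low and high values of that block. Its loss is then linear, with slope $1$ for a low data entry and $-1$ for a high one. By the balance of the blocks, for a group $v\ge1$ we may take

$$\Lambda=2(\Gamma+1)+2dK(\theta-1)<K/4.$$

The move keeps the potentials in $[1,\theta]$. Hence group $v$ has a single potential $e^{z_v}$, where $z\in[0,\log\theta]^d$. Put $z_0=0$.

*Step 5: the reduced problem.* On configurations of this form, the main rows contribute

$$\text{const}+\Omega K\sum_{0\le u\ne v\le d}c_{uv}\cosh(z_u-z_v)=\text{const}'+2\Omega K\,z^\top Pz+O(\|z\|^4).\tag{4.3}$$

The gradient of this function, divided by $4\Omega K$, differs from $Pz$ by at most $\Gamma\|z\|^3/10\le\|z\|/(8d)$. The last row contributes

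$$\Big(\frac n2+1-K\sum_{v}(1-e^{-z_v})\Big)x_*+\Big(\frac n2-1\Big)|H-x_*|.$$

So $x_*=0$ if $K\sum_v(1-e^{-z_v})<2$, and $x_*=H$ if this quantity exceeds $2$.

If $x_*>0$, then $\|z\|\ge2/(dK)$. By (4.2), the gradient of the last row's contribution with respect to $z$, divided by $4\Omega K$, then has norm at most $n^{-2}\le\|z\|/(8d)$. If $x_*=0$, that gradient vanishes. In both cases, local minimality in $z$ implies (3.2) with $b=\log\theta$.

If there is no stable set of size $\ell$, Lemma 3.2 gives $z=0$. Then $x_*=0$, and every local minimizer has Frobenius norm $n\sqrt\Omega=n^7$.

If there is such a set, (4.3) shows that $z=0$, $x_*=0$ is not a local minimizer. By Lemma 3.2, some $z_v$ equals $\log\theta$. Since $K(1-1/\theta)>2$, we get $x_*=H$, and every local minimizer has Frobenius norm at least $n^9$.

The output of the supposed algorithm has norm at most $2n^7$ in the first case and at least $\varepsilon n^9$ in the second. This decides every instance with $\varepsilon n^2>2$, and only finitely many instances remain. □

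## 5. Conclusions

We have shown that rank-constrained RPCA remains intractable in the worst case when global optimality is relaxed to local optimality.

- For (1.1) at every fixed rank, it is NP-hard to approach any local minimizer to constant entrywise accuracy, or to match the value of the worst one.
- For (1.2) at rank one, it is NP-hard to achieve any fixed relative error below one.
- Alternating soft thresholding with a truncated singular value decomposition can evaluate quantified Boolean formulas.

The last result concerns exact arithmetic and a fixed penalty. Its instances use numbers with polynomially many bits, and it does not cover the continuation heuristic in the experiments of [21]. None of the results conflicts with recovery theorems for incoherent matrices with sparse errors. They show that, unless P = NP, assumptions on the data are needed even to guarantee a local minimizer in polynomial time.
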